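# Finite Adaptability Is Conditionally Optimal for Multi-stage Stochastic and Adaptive Integer Optimization on Finite Uncertainty Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finitely adaptable policy chooses, as uncertainty unfolds, among a few plans prepared in advance. We ask whether any other efficient method can have a better performance guarantee for multi-stage integer problems whose uncertainty follows an explicit finite network. Our main result is a reduction that turns a gap between finitely adaptable and fully adaptable policies in a binary problem into a hardness gap of the same size. It adds only cost-free variables and one deterministic equation.

Under a nonuniform exponential time hypothesis for quantified Boolean formulas, this gives an equivalence for every family of binary problems with nonnegative costs that is closed under such additions, and every guarantee unaffected by them. Up to a factor $1+\varepsilon$, the guarantee is attainable by a polynomial-time algorithm or a polynomial-size policy, even with an integer programming oracle, if and only if polynomially many plans attain it. The equivalence also holds for constant guarantees in the covering model of Bertsimas, Goyal and Sun, for pure integer instances with optimal decisions of bounded bit length. For worst-case covering costs, it identifies the best constant guarantee with a geometric covering number of the network. For independent, identically distributed demands with compact support, and for products of a compact uncertainty set, we determine the worst-case ratio of the static solution and prove that improving on it is PSPACE-hard.

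*Key words:* finite adaptability; multi-stage stochastic optimization; adaptive optimization; integer recourse; hardness of approximation

*MSC subject classification:* 90C15, 90C47, 90C10, 68Q17

## 1. Introduction.

An optimal policy for a multi-stage problem prescribes a decision for each of exponentially many histories, so in practice one restricts the policy. When later decisions are integer, a standard restriction is *finite adaptability*, introduced by Bertsimas and Caramanis [1]: prepare $K$ plans and choose among them as information arrives. Algorithms based on this idea include those of Hanasusanto et al. [9], Bertsimas and Dunning [2] and Postek and den Hertog [16]. The alternatives include integer decision rules [3], cutting-plane approximations of the value function [26], and solving a new integer program in every stage. These can produce exponentially many plans, and so appear far more powerful.

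Bertsimas, Goyal and Sun [5], extending [4], gave general performance guarantees for finite adaptability in multi-stage problems. They describe uncertain nonnegative demands by a network of convex sets and use one plan for each path of the network. Their ratio is $1+\rho/s$, where $s$ is the Minkowski symmetry of the sets and $\rho\le 1$ is a translation factor. For worst-case costs with integer decisions in all stages, it is $\lceil 1+\rho/s\rceil$. These guarantees depend on the uncertainty alone and hold for all constraint matrices.

Later work studies how many plans are needed in two-stage problems [7, 9, 10] and the complexity of finding them [15]. Multi-stage discrete problems are known to be PSPACE-hard [8, 13], and certain of them are PSPACE-hard to approximate [6]. These results leave a basic question open. When finite adaptability has a poor guarantee, is the method at fault, or does every efficient method have a poor guarantee?

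We show that, for binary problems on finite networks and under a complexity hypothesis, every efficient method does. This concerns guarantees that, like those of [5], do not depend on the deterministic constraints. The result has the form of Raghavendra's theorem [17] for constraint satisfaction, where any instance on which one particular method performs badly is converted into a hardness proof. The techniques are different and come from interactive proofs. We are not aware of an earlier optimality theorem of this kind for a class of multi-stage policies.

## 2. Models and preliminaries.

### 2.1 Uncertainty networks.

A *network* has layers $V_1,\dots,V_T$ with $T\ge2$, a single root in $V_1$, and arcs between consecutive layers. It is given explicitly and has $W$ nodes. Let $\mathcal P$ be the set of paths $(v_1,\dots,v_T)$. Every node lies on such a path.

A node represents one outcome of a stage. Thus a finite uncertainty set in the model of [5] is represented by one node for each of its points. Finite Markov chains, stagewise independent samples and discrete budget constraints all give small networks with exponentially many paths.

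In Stage $t$ we observe $v_t$ and choose a vector $y_t$. A *policy* makes $y_t$ a function of $v_1,\dots,v_t$; we call any such dependence *nonanticipative*. We call $y_{[t]}=(y_1,\dots,y_t)$ a *prefix*, regarded as carrying its index $t$, and $y=y_{[T]}$ a *plan*. A policy must be feasible on every path.

The *adaptive* objective is the maximum total cost over $\mathcal P$. The *stochastic* objective is the expected total cost, for given positive rational transition probabilities on the arcs. Our results hold for both unless stated otherwise. We write $z(I)$ for the optimal value of an instance $I$, with $z(I)=\infty$ if it is infeasible, and $N$ for its encoding length.

### 2.2 Two optimization models.

In the **binary model**, $y_t$ is binary. At a node $v\in V_t$ we must satisfy $A_vy_{[t]}\ge b_v$, and we pay $c_v^\top y_{[t]}$, where $c_v\ge0$. Matrices, right-hand sides and costs may all be uncertain.

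An *augmentation* of a binary instance adds cost-free binary variables and one linear equation. The equation is the same on every path and is imposed in Stage $T$. The new variables occur in no other constraint.

A family of instances is *closed* if it contains all augmentations of its members. A *guarantee* on it is a function $\alpha(I)\in[1,\infty)$ that is unchanged by augmentation. It may depend on the horizon, the network and the geometry of the uncertain data. For example, the instances with deterministic constraints and prescribed cost uncertainty form a closed family.

In the **covering model**, each node carries a demand $b_v\ge0$, and the root has demand zero. Each coordinate of $y$ lies in $\mathbb Z_+$ or $\mathbb R_+$. The cost is $c^\top y$ with $c\ge0$, and the constraints are
$$Ay\ge0,\qquad B_ty_{[t]}\ge b_{v_t},\quad t=1,\dots,T. \tag{2.1}$$
The matrices are deterministic and have arbitrary signs.

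For nonnegative costs and variables, this is the right-hand side model of [5]. Its constraint on cumulative demand is obtained by adding variables $s_t\ge b_{v_t}$ and writing the constraint in terms of $\sum_ts_t$. Conversely, (2.1) takes their form when the rows are stacked.

Covering instances are not closed under augmentation, since a sum of feasible plans is always feasible. We call a pure integer covering instance *bounded* if it is feasible and has an optimal policy with all entries below $2^N$.

### 2.3 Finitely adaptable policies.

A policy is *$K$-adaptable* if it produces at most $K$ distinct plans over all paths. Let $z_K(I)$ be the least cost of such a policy. The case $K=1$ is the static solution.

**Lemma 2.1.** *In both models, $z_K(I)$ and, if it is finite, an optimal $K$-adaptable policy can be computed in time polynomial in $K$ and $N$ with an NP oracle. The policy is a lookup table.*

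*Proof.* The prefixes of $K$ plans form a tree with at most $KT$ vertices. For fixed plans, backward induction over pairs (network node, tree vertex) gives an optimal selection table. The same recursion checks the feasibility and cost of a given table.

In the covering model, once the tree and table are fixed, the best entries of the plans solve a mixed integer program of polynomial size. They may therefore be taken to have polynomial length. Thus "$z_K\le\zeta$" has a certificate of polynomial size, and binary search completes the proof. □

### 2.4 Efficient methods and a complexity hypothesis.

We allow competing methods an oracle for any fixed language in the polynomial hierarchy PH. This includes an integer programming solver. An *efficient algorithm* runs in polynomial time with such an oracle. *Succinct policies* are given by circuits of size polynomial in $N$, with gates for such an oracle, that map $(v_1,\dots,v_t)$ to $y_t$. No limit is placed on the time needed to find these circuits.

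A *formula* is a sentence $\varphi=Q_1x_1\cdots Q_nx_n\,\psi(x)$, where $Q_i\in\{\exists,\forall\}$ and $\psi$ is in 3-CNF. Deciding its truth is PSPACE-complete. Its length $|\varphi|\ge n$ may be taken to be $O(n^3)$.

**Hypothesis (H).** *For each oracle in PH there is $\delta>0$ such that, for all large $n$, circuits with this oracle that decide all formulas on $n$ variables have size at least $2^{\delta n}$.*

This nonuniform exponential time hypothesis is stronger than $\mathrm{PH}\ne\mathrm{PSPACE}$. Some hypothesis is needed, because the binary model can be solved in polynomial space. We use (H) only where we say so.

## 3. Our contributions.

**From gaps to hardness.** Theorem 4.1 augments any binary instance according to a formula. If the formula is true, the optimal value is unchanged. If it is false, no policy does better than a $K$-adaptable policy for the original instance, for an explicit $K$. This theorem is unconditional and loses nothing in the gap.

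**Optimality of finite adaptability.** Under (H), efficient algorithms, succinct policies and polynomially many plans attain the same guarantees on every closed family, up to a factor $1+\varepsilon$ (Theorem 5.1). Theorem 6.1 proves the same for constant guarantees on bounded pure integer covering instances.

**Geometry.** Under (H), the best constant guarantee for adaptive mixed integer covering is the least number of paths, drawn from a polynomial list, whose demands can dominate every path nonanticipatively (Theorem 7.1). When all stages are independent and have the same uncertainty, the static solution is already best possible unless $\mathrm{PH}=\mathrm{PSPACE}$ (Theorem 7.2).

All of these are statements about worst-case guarantees. A method that exploits special deterministic constraints can do better on the instances that have them.

**Outline.** Section 4 proves the reduction and Section 5 the equivalence. Sections 6 and 7 treat the covering model. Section 8 describes what remains true beyond finite networks.

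## 4. From adaptability gaps to hardness.

**Theorem 4.1.** *Let $I$ be a binary instance, $\varphi$ a formula on $n$ variables, and $q\in\{1,\dots,n\}$. Put $L=N+|\varphi|+2^{\lceil n/q\rceil}$. In time $L^{O(1)}$ one can construct an augmentation $I_\varphi$ of $I$ such that*

*(i) if $\varphi$ is true, then $z(I_\varphi)=z(I)$;*

*(ii) if $\varphi$ is false, then $z(I_\varphi)\ge z_K(I)$, where $K=L^{O(q^2)}$.*

*The implied constants are absolute.*

The idea is to require the policy to prove $\varphi$ interactively, with its own decisions serving as the verifier's challenges. A true formula can be proved whatever the challenges are. A false formula can be defended only by predicting them, and we show that a policy able to predict itself needs few plans. The challenges are chosen by the policy and are not random, so the usual soundness guarantee of an interactive proof does not suffice.

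We use the following notion. An *announcement* is a set of at most $R$ prefixes. A policy is *$(D,R)$-predictable* if it can make nonanticipative announcements so that:

- an announcement is made at the end of Stage 1;
- in each later Stage $t$, either $y_{[t]}$ belongs to the last announced set, or a new announcement is made, or both;
- at most $D$ announcements are made on any path.

### 4.1 A sequence of polynomials.

The first lemma is the arithmetization behind $\mathrm{IP}=\mathrm{PSPACE}$ [12, 18, 19], in the recursive form used in [22]. Variables are processed in blocks, as in [25].

Put $h=\lceil n/q\rceil$. Add dummy variables to obtain $q$ blocks $X_1,\dots,X_q$ of length $h$.

**Lemma 4.1.** *Over any field $\mathbb F$ there are polynomials $f_0,\dots,f_D$ in $qh$ variables, with $D=q(q+1)/2$ and degrees at most $\Delta=6\cdot2^h|\varphi|$, having the following properties. The polynomial $f_0$ is the constant truth value of $\varphi$. For $j<D$,*
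$$f_j(x)=\Phi_j\Big(x;\ \big(f_{j+1}(x^{j,a})\big)_{a\in\{0,1\}^h}\Big), \tag{4.1}$$
*where $x^{j,a}$ is $x$ with one block, determined by $j$, replaced by $a$. Both $f_D$ and the $\Phi_j$ can be evaluated with a number of field operations polynomial in $2^h$ and $|\varphi|$.*

*Proof.* Replace NOT, AND and OR by $1-a$, $ab$ and $a+b-ab$. This turns $\psi$ into a polynomial $g_q$. For $i<q$, let $g_i(X_1,\dots,X_i)$ be the multilinear polynomial that, on Boolean inputs, gives the truth value after the first $i$ blocks are fixed. All $g_i$ have degree at most $3|\varphi|$.

The quantifiers of block $i+1$ define an AND/OR tree with $2^h$ leaves. Let $\Gamma_i$ be its arithmetization, which is multilinear in the leaves. Let $\chi_a$ be the multilinear indicator of $a\in\{0,1\}^h$. For $0\le i<q$ define
$$e_{i,0}=\Gamma_i\big((g_{i+1}(X_1,\dots,X_i,a))_a\big),\qquad e_{i,l}=\sum_a\chi_a(X_l)\,e_{i,l-1}\big|_{X_l=a}\quad(1\le l\le i).$$
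Each step makes one more block multilinear and preserves the values on Boolean inputs. Hence $e_{i,i}=g_i$. All degrees are at most $3\cdot2^h|\varphi|+qh\le\Delta$. The required sequence is
$$e_{0,0};\ \ e_{1,1},e_{1,0};\ \ \dots;\ \ e_{q-1,q-1},\dots,e_{q-1,0};\ \ g_q.\qquad\square$$

### 4.2 Certificates that force predictability.

**Lemma 4.2.** *Let $y$ consist of $m$ bits divided among $T$ stages. In time polynomial in $m$, $T$, $|\varphi|$ and $2^h$, one can construct a Boolean circuit with inputs $y$ and $\pi=(\pi_1,\dots,\pi_T)$ such that*

*(i) if $\varphi$ is true, there are functions $\pi_t(y_{[t]})$ for which the circuit accepts every $y$;*

*(ii) if $\varphi$ is false and $(y,\pi)$ is chosen nonanticipatively and is always accepted, then $y$ is $(D,R)$-predictable, with $R=T2^h\Delta$.*

*Proof.* Take an explicit field $\mathbb F$ of characteristic two with more than $T2^m+R$ elements, each having polynomially many bits. Let $r$ encode prefixes injectively as field elements, and write $r_t=r(y_{[t]})$. Fix distinct elements $\beta_{s,a}\in\mathbb F$ for $1\le s\le T$ and $a\in\{0,1\}^h$.

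For $0\le j\le D$ and $1\le t\le T$, define a polynomial curve $\gamma_j^t:\mathbb F\to\mathbb F^{qh}$ of degree less than $T2^h$. Set $\gamma_0^t=0$, and determine $\gamma_{j+1}^t$ by interpolation from
$$\gamma_{j+1}^t(\beta_{s,a})=\begin{cases}\big(\gamma_j^s(r_t)\big)^{j,a},&s<t,\\0,&s\ge t.\end{cases} \tag{4.2}$$
By induction on $j$, the curve $\gamma_j^t$ depends only on $y_{[t]}$. All $(D+1)T$ curves can be computed from $y$ in polynomial time.

Merging claims along a curve is a standard device [12]. Here it is applied in every stage to the claims of *all* earlier stages. This keeps the construction polynomial while ensuring that no claim is ever discarded.

The certificate $\pi_t$ lists the coefficients of univariate polynomials $p_0^t,\dots,p_D^t$ of degree at most $R$. The circuit checks that
$$p_0^t=1,\qquad p_D^t=f_D\circ\gamma_D^t\qquad\text{for all }t, \tag{4.3}$$
$$p_j^s(r_t)=\Phi_j\Big(\gamma_j^s(r_t);\ \big(p_{j+1}^t(\beta_{s,a})\big)_a\Big)\qquad\text{for all }j<D,\ s<t. \tag{4.4}$$
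Every $f_j\circ\gamma_j^t$ has degree at most $R$, so (4.3) can be checked at $R+1$ points.

If $\varphi$ is true, choose $p_j^t=f_j\circ\gamma_j^t$. This depends only on $y_{[t]}$. Condition (4.3) holds, and (4.4) follows from (4.1) and (4.2). This proves (i).

Now let $\varphi$ be false. Call $p_j^s$ *incorrect* if it differs from $f_j\circ\gamma_j^s$. By (4.3), $p_0^1$ is incorrect and no $p_D^t$ is incorrect. For an incorrect $p_j^s$, put
$$S_j^s=\big\{\text{prefixes }u:\ p_j^s(r(u))=f_j(\gamma_j^s(r(u)))\big\}.$$
This set is determined at the end of Stage $s$. It has at most $R$ elements, because $r$ is injective on the prefixes of all stages together.

Suppose that $t>s$ and $y_{[t]}\notin S_j^s$. Then $p_{j+1}^t$ is incorrect. Otherwise (4.1) and (4.2) would make the right-hand side of (4.4) equal to $f_j(\gamma_j^s(r_t))$, which would put $y_{[t]}$ in $S_j^s$.

Announce $S_0^1$ in Stage 1. If the current set is $S_j^s$ and $y_{[t]}$ lies outside it, announce $S_{j+1}^t$. The lower index increases with each announcement and never reaches $D$. There are therefore at most $D$ announcements. □

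### 4.3 Predictable policies need few plans.

A predictable policy can still have exponentially many plans, since its announcements may depend on the whole history. On a network this dependence is unnecessary.

**Lemma 4.3.** *Suppose the decision sets are finite, and feasibility and cost in Stage $t$ depend only on $(v_t,y_{[t]})$. For every feasible $(D,R)$-predictable policy there is a feasible policy of no greater cost with at most $(W(R+1))^D$ plans.*

*Proof.* Optimizing over predictable policies together with their announcements is a finite dynamic program. Its state in Stage $t$ is $(v_t,y_{[t-1]},j,S)$, where $j$ counts past announcements and $S$ is the last one. An action consists of $y_t$ and possibly a new announcement. An announcement is allowed only if $j<D$, and it is required if $t=1$ or $y_{[t]}\notin S$.

For either objective, backward induction gives an optimal policy whose action is a function of the state. We count the plans of this policy.

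A *record* is a triple $(u,j,S)$ such that, on some path, the $j$-th announcement is $S$ and is made at prefix $u$. There is one record with $j=1$, since the root is unique. After a record $(u,j,S)$, the current prefix remains in $\{u\}\cup S$ until the next announcement. The state in which that announcement is made thus has at most $W(R+1)$ possible values, and it determines the next record.

Hence there are at most $(W(R+1))^{j-1}$ records with index $j$. Every plan lies in $\{u\}\cup S$ for the last record on its path. Since $W\ge2$, the number of plans is at most
$$(R+1)\sum_{j=1}^D(W(R+1))^{j-1}\le(W(R+1))^D.\qquad\square$$

### 4.4 Proof of Theorem 4.1.

Apply Lemma 4.2 to the variables of $I$, and add the bits of $\pi_t$ as variables of Stage $t$.

Write the circuit with NAND gates. For a gate with inputs $a,b$, add binary variables $g,s$ in Stage $T$ and the equation $a+b+2g+s=3$. This equation can be satisfied exactly when $g=\mathrm{NAND}(a,b)$. Add an equation setting the output to one. Every left-hand side lies in $\{0,\dots,5\}$. Multiplying the $i$-th equation by $6^i$ and summing therefore gives one equivalent equation. This defines $I_\varphi$.

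Every policy for $I_\varphi$ restricts to a policy for $I$ of the same cost. If $\varphi$ is true, every policy for $I$ extends to $I_\varphi$, which proves (i). If $\varphi$ is false, every restriction is $(D,R)$-predictable with $D\le q^2$ and $R=L^{O(1)}$. Lemma 4.3 then proves (ii). □

The proof uses neither the linearity nor the signs of the original stage costs. In particular, Theorem 4.1 allows further continuous or integer variables that occur in one stage only and are not counted as part of the plan. Problems with binary states and such local variables are the setting of [26].

## 5. Optimality of finite adaptability.

**Theorem 5.1.** *Assume (H). Let $\mathcal F$ be a closed family of binary instances and $\alpha$ a guarantee on it. The following are equivalent.*

*(a) For every $\varepsilon>0$ there is a constant $c$ such that $z_{N^c}(I)\le(1+\varepsilon)\alpha(I)z(I)$ for all $I\in\mathcal F$.*

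*(b) For every $\varepsilon>0$, the feasible instances $I\in\mathcal F$ have succinct policies of cost at most $(1+\varepsilon)\alpha(I)z(I)$.*

*(c) For every $\varepsilon>0$, an efficient algorithm computes, for each $I\in\mathcal F$, a bound $\hat z\ge z(I)$ with $\hat z\le(1+\varepsilon)\alpha(I)z(I)$.*

*The implications (a) ⇒ (b) ⇒ (c) do not need (H).*

*Proof.* Lemma 2.1 gives (a) ⇒ (b).

For (b) ⇒ (c) we guess and evaluate a policy, as in the argument against succinct policies in [14]. Assume $\varepsilon\le1$, and take the size bound and oracle $\mathcal O$ given by (b) for $\varepsilon/3$. The feasibility and worst-case cost of a given circuit can be computed with an $\mathrm{NP}^{\mathcal O}$ oracle.

Its expected cost, multiplied by a common denominator, is a sum over paths of nonnegative integers computable in $\mathrm P^{\mathcal O}$. It is therefore a $\#\mathrm P^{\mathcal O}$ function. By Stockmeyer's theorem [21], such a function can be approximated within any fixed factor greater than one in polynomial time with a $\Sigma_2^{\mathcal O}$ oracle.

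We thus obtain an efficiently computable estimate that lies between the cost and $1+\varepsilon/3$ times the cost, and is infinite for infeasible policies. Minimizing it over all circuits within the size bound takes one more level of PH. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, this proves (c).

For (c) ⇒ (a), fix $\varepsilon$ and the corresponding algorithm. Let $\delta$ be given by (H) for its oracle. Consider the procedure that constructs $I_\varphi$, runs the algorithm on it, and compares the output with a number of $O(N)$ bits. For fixed $I$ and $n$, it has oracle circuits of size at most $L^a$, where the constant $a$ does not depend on $q$. Fix an integer $q>2a/\delta$.

Given $I\in\mathcal F$, put $h=\lceil\log_2N\rceil$ and $n=qh$. For large $N$, all formulas on $n$ variables give $L\le4N$. Theorem 4.1 then holds for all of them with $K=N^c$, where $c$ depends only on $q$. The number $\zeta=z_K(I)$ is infinite or a rational of $O(N)$ bits.

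Suppose $\zeta>(1+\varepsilon)\alpha(I)z(I)$. We have $I_\varphi\in\mathcal F$ and $\alpha(I_\varphi)=\alpha(I)$. By Theorem 4.1, the output on $I_\varphi$ is less than $\zeta$ exactly when $\varphi$ is true. Hardwiring $I$ and $\zeta$ gives a circuit that decides all formulas on $n$ variables and has size at most
$$(4N)^a\le2^{2ah}<2^{\delta n}.$$
This contradicts (H) for large $N$. The finitely many remaining instances are handled by increasing $c$ until $N^c\ge|\mathcal P|$ for each of them. □

Thus, under (H), a guarantee proved for any succinct policies also holds, up to $1+\varepsilon$, for lookup tables of polynomial size. This applies to decision rules, neural networks and rolling-horizon integer programs of polynomial size. The tables can be found with an integer programming oracle and need no oracle when they are executed.

A weaker hypothesis gives a weaker conclusion. If the bound in (H) is only $2^{n^\delta}$, take $q=n=\lceil(\log_2N)^{2/\delta}\rceil$ in the proof. Then (c) implies (a) with quasi-polynomially many plans.

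## 6. The covering model.

**Theorem 6.1.** *Assume (H). Let $\mathcal G$ be any class of networks with demands, and let $\alpha\ge1$ be a constant. Consider the pure integer covering instances on $\mathcal G$, and require the ratio $(1+\varepsilon)\alpha$ only on bounded instances. Then (a), (b) and (c) are equivalent.*

The bound $\hat z\ge z(I)$ in (c) is still required on every instance. The theorem rests on the following unconditional reduction.

**Theorem 6.2.** *Let $I$ be a bounded pure integer covering instance, $k\ge1$ an integer, and $\sigma>0$ a rational of $O(N)$ bits. Let $\varphi,q,L$ be as in Theorem 4.1. In time $L^{O(k)}$ one can construct a pure integer covering instance $I'$ with the same network and demands such that*

*(i) if $\varphi$ is true, then $z(I')\le z(I)+\sigma$;*

*(ii) if $\varphi$ is false, then $z(I')\ge\min\{z_K(I),(k+1)\sigma\}$, where $K=L^{O(k^2q^2)}$.*

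### 6.1 A homogeneous formulation.

A covering instance cannot restrict a variable to be binary. It must admit sums of certified plans, and a naive formulation would also admit spurious solutions that are not such sums. We exclude these by imposing integrality on a homogeneous Sherali–Adams lifting [20].

Let $\mathcal Y\subseteq\{0,1\}^m$ be defined by constraints on at most three coordinates each, and put $d=k+2$. Introduce variables $X_{E,a}\in\mathbb Z_+$ for $E\subseteq[m]$ with $|E|\le2d$ and $a\in\{0,1\}^E$. Write $x=X_\emptyset$. Impose
$$X_{E,a}=X_{E\cup\{i\},(a,0)}+X_{E\cup\{i\},(a,1)}\qquad(i\notin E,\ |E|<2d), \tag{6.1}$$
and set $X_{E,a}=0$ whenever $a$ violates a constraint whose coordinates lie in $E$. Each $Y\in\mathcal Y$ gives a solution with $x=1$, namely $X_{E,a}=\mathbf 1[Y|_E=a]$.

**Lemma 6.1.** *For every solution with $x\le k$ there are $Y^1,\dots,Y^x\in\mathcal Y$ such that*
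$$X_{E,a}=\big|\{l:Y^l|_E=a\}\big|\qquad\text{whenever }|E|\le d. \tag{6.2}$$
*They can be chosen so that their first $i$ coordinates depend only on the variables with $E\subseteq[i]$.*

*Proof.* Say that $E$ is *matched* if the equality in (6.2) holds for all $a$. We construct the strings one coordinate at a time, breaking ties by a fixed rule. Suppose they have length $i$, and every $E\subseteq[i]$ with $|E|\le d$ is matched. This holds for $i=0$.

Choose $E^*\subseteq[i]$ with $|E^*|\le k-1$ such that strings agreeing on $E^*$ are equal. Such a set is found by repeatedly adding a coordinate that splits a class of strings. Since $E^*$ is matched, (6.1) lets us append one bit to each string so that $E^*\cup\{i+1\}$ is matched. This step uses only variables indexed by subsets of $[i+1]$.

Let $E\subseteq[i+1]$ with $|E|\le d$, and put $E'=E\cup E^*\cup\{i+1\}$. Then $|E'|\le2d$. For each $j\in E\cap[i]$, the set $E^*\cup\{j\}$ is matched. Hence, on the support of $X_{E',\cdot}$, coordinate $j$ is the same function of the coordinates in $E^*$ as it is among the strings.

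Both $X_{E',\cdot}$ and the count vector of the strings on $E'$ are therefore determined, in the same way, by their marginals on $E^*\cup\{i+1\}$. These marginals agree. Thus $E'$ is matched, and so is $E$.

At the end, all sets of at most three coordinates are matched, so each string belongs to $\mathcal Y$. □

### 6.2 Proof of Theorem 6.2.

Encode each entry of a plan $y$ by $N$ bits, and apply Lemma 4.2 to these bits. A *certified plan* lists, in order of stages, the bits of $y_t$ and $\pi_t$. It ends with the gate values of an accepting computation of a circuit that checks both $Ay\ge0$ and the conditions of Lemma 4.2. The gate values belong to Stage $T$. The set $\mathcal Y$ of certified plans is defined by constraints on at most three coordinates.

Let $I'$ have the variables and constraints of Section 6.1. Assign $x$ to Stage 1, and assign $X_{E,a}$ to the stage of the last coordinate in $E$. Let $\bar y$ be the linear expression obtained from the binary expansion of $y$ by replacing bit $i$ with $X_{\{i\},1}$. Impose $B_t\bar y_{[t]}\ge b_{v_t}$, and use the cost $c^\top\bar y+\sigma x$. This is a covering instance of size $L^{O(k)}$.

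If $\varphi$ is true, an optimal policy for $I$ with entries below $2^N$ gives a policy for $I'$ with $x=1$. This proves (i).

Let $\varphi$ be false. A policy with $x\ge k+1$ costs at least $(k+1)\sigma$, and a policy with $x=0$ is static. Otherwise, Lemma 6.1 writes $\bar y=y^1+\dots+y^x$, where each $y^l$ has a nonanticipative accepted certificate. Thus $\bar y$ is a feasible policy for $I$, and each $y^l$ is $(D,R)$-predictable.

Whenever one of the $y^l$ makes an announcement, announce all sums of $x$ prefixes of equal stage, one from each current set. This shows that $\bar y$ is $(kD,R^k)$-predictable. Its entries are below $k2^N$, so Lemma 4.3 applies and proves (ii). □

### 6.3 Proof of Theorem 6.1.

The implications (a) ⇒ (b) ⇒ (c) are proved as before. Assume (c), fix $\varepsilon$, and take the algorithm for $\varepsilon/2$. Choose a constant $k$ with
$$\Big(1+\frac\varepsilon2\Big)\Big(\frac1{1+\varepsilon}+\frac\alpha{k+1}\Big)<1. \tag{6.3}$$
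Choose $q$, $n$ and $K=N^c$ as in Section 5, using Theorem 6.2 in place of Theorem 4.1. This is possible because $k$ does not depend on $q$.

Suppose a bounded instance satisfies $\zeta=z_K(I)>(1+\varepsilon)\alpha z(I)$. Summing the optimal plans of $W$ paths that together visit all nodes gives a static solution of cost $2^{O(N)}$. The denominator of $\zeta$ divides the product of the input denominators. Hence $\zeta$ has $O(N)$ bits, and we may take $\sigma=\zeta/(k+1)$.

If $\varphi$ is false, then $z(I')\ge\zeta$. If $\varphi$ is true, then $z(I')\le z(I)+\sigma$. In that case an optimal policy for $I'$ has all entries at most $x\le k+2$, so $I'$ is bounded when $N$ is large. By (6.3), the algorithm returns less than $\zeta$. We obtain the same contradiction to (H). □

## 7. A geometric characterization.

### 7.1 General networks.

A *$k$-cover* of a network with demands consists of nonanticipative maps $g_1,\dots,g_k:\mathcal P\to\mathcal P$ such that
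$$\sum_{i=1}^k b_{g_i(P)_t}\ge b_{P_t}\qquad\text{for all }P\in\mathcal P\text{ and all }t,$$
where $P_t$ is the $t$-th node of $P$. Its *size* is the total number of paths in the ranges of the maps.

In this language, the adaptive integer bound of [5] uses $\lceil1+\rho/s\rceil$ identical maps, each replacing every demand by the point of symmetry of its set. The next theorem shows that covers account for every attainable constant guarantee.

**Theorem 7.1.** *Let $\mathcal G$ be a class of networks with demands, let $k\ge1$ be a fixed integer, and use the adaptive objective.*

*(i) If the networks in $\mathcal G$ have $k$-covers of polynomial size, then for every feasible mixed integer covering instance on $\mathcal G$, a finitely adaptable policy of cost at most $kz$ can be computed in polynomial time with an NP oracle.*

*(ii) Otherwise, under (H), neither an efficient algorithm nor succinct policies attain a constant ratio less than $k+1$, even on bounded pure integer instances.*

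*Proof.* (i) Whether a given list $Q$ of paths supports a $k$-cover can be decided by backward induction. The state consists of the current node and $k$ initial segments of paths in $Q$. An NP oracle therefore finds a suitable polynomial list, and the recursion gives the maps $g_i$.

Solve the instance restricted to the scenario tree formed by $Q$. This is a mixed integer program of polynomial size and value at most $z$. If its solution is $y(\cdot)$, use $\sum_iy(g_i(P))$ on the path $P$. This policy is nonanticipative, satisfies (2.1), has at most $|Q|^k$ plans, and costs at most $kz$.

(ii) For each network, consider the following instance. Choose $x\in\mathbb Z_+$ in Stage 1 at cost $x$, and send an integer flow of value $x$ from the root to $V_T$. The flow on arcs entering $V_t$ is chosen in Stage $t$. If $F_v$ is the flow entering $v$, require $\sum_{v\in V_t}F_vb_v\ge b_{v_t}$. Following the realized path shows that $z\le1$ and that the instance is bounded.

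If a ratio less than $k+1$ were attainable, Theorem 6.1 would give a policy with $x\le k$ and polynomially many plans. Number the units of flow and assign them to arcs, stage by stage, by a fixed rule. Each unit then follows a nonanticipative path determined by the plan. After adding constant maps if $x<k$, we have a $k$-cover of polynomial size, a contradiction. □

### 7.2 Independent stages.

For independent stages, the threshold can be computed and (H) is not needed. Fix a compact set $\mathcal U\subset\mathbb R_+^\ell$ and a probability measure $\mu$ with support $\mathcal U$. In Stages $2,\dots,T$, demands are chosen freely from $\mathcal U$ in the adaptive problem. They are drawn independently from $\mu$ in the stochastic problem, where feasibility is required almost surely. The horizon and the matrices are the input.

Let $\bar b_j=\max_{b\in\mathcal U}b_j$, and define
$$\kappa(\mathcal U)=\min\{k\ge1:\ u_1+\dots+u_k\ge\bar b\text{ for some }u_i\in\mathcal U\},$$
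$$\kappa(\mu)=\min\{k\ge1:\ \xi_1+\dots+\xi_k\ge\bar b\text{ a.s. for some coupling of }\xi_i\sim\mu\}.$$
The second is a one-sided version of complete mixability [23]. It is finite: each event $\{b_j\ge\bar b_j/2\}$ has positive probability, so finitely many copies can be coupled to make it occur at least twice.

**Theorem 7.2.** *Let $\kappa=\kappa(\mathcal U)$ for the adaptive objective and $\kappa=\kappa(\mu)$ for the stochastic objective. Every mixed integer covering instance satisfies $z_1\le\kappa z$. If $\kappa\ge2$, then for every $\varepsilon\in(0,1)$ it is PSPACE-hard to distinguish $z\le1+\varepsilon$ from $z\ge\kappa$, even for pure integer instances.*

*Proof.* The upper bound adapts the argument of [4, 5], with sums of plans in place of multiples. In the adaptive case, run any feasible policy on the $\kappa$ constant demand sequences $u_i$. In the stochastic case, draw the coupling independently in each stage and run the policy on the resulting $\kappa$ sequences. The sum of the plans covers $\bar b$ in every stage, almost surely in the stochastic case. Its cost, or expected cost, is at most $\kappa$ times that of the policy. Hence $z_1\le\kappa z$.

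*Reduction to a finite network.* Round demands up to the grid $\frac1g\mathbb Z^\ell$. For large $g$, this does not decrease $\kappa$. Otherwise, for arbitrarily large $g$, there would be $\kappa-1$ points or coupled vectors whose sum is at least $\bar b-(\kappa/g)\mathbf 1$. A limit, or a weak limit of the couplings, would contradict the definition of $\kappa$.

Fix such a $g$. Let $V$ be the finite set of rounded demands, keeping only those of positive probability in the stochastic case. From now on, $\bar b$ and $\mu$ refer to $V$.

In all instances below, $B_ty_{[t]}$ lies on the grid. Feasibility thus depends only on the rounded demands, and backward induction shows that the value is that of the finite network with layers $V$. The proof of Theorem 6.2 does not use the transition probabilities, so they need not be rational.

*An adaptive gap instance.* Put $T'=T-1$. Choose $x\in\mathbb Z_+$ in Stage 1 and $\lambda_t\in\mathbb Z_+^V$ in Stage $t\ge2$, subject to
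$$\sum_{u\in V}\lambda_{t,u}=x,\qquad\sum_{u\in V}\lambda_{t,u}u\ge b_{v_t}. \tag{7.1}$$
The cost is $x$, so $z=1$. Call a stage of a plan *deficient* if $\sum_u\lambda_{t,u}u\not\ge\bar b$. In such a stage, some demand in $V$ is not covered.

If $x<\kappa$, all $T'$ stages are deficient. Each plan is then feasible on at most a fraction $(1-1/|V|)^{T'}$ of the paths. Hence $z_K\ge\kappa$ for $K\le2^{\eta T}$, where $\eta>0$ is a constant.

*A stochastic gap instance.* For $1\le x<\kappa$, let $C_x$ be the convex hull of the vectors $\lambda/x$ with $\lambda\in\mathbb Z_+^V$, $\sum_u\lambda_u=x$ and $\sum_u\lambda_uu\ge\bar b$. We have $\mu\notin C_x$. Otherwise, drawing such a multiset at random and ordering it uniformly would give a coupling of $x$ copies of $\mu$ with sum at least $\bar b$.

Choose $\tau\in(0,2]$ no larger than the $\ell_1$ distance from $\mu$ to any nonempty $C_x$. Choose rationals $\bar\mu_u$ with $\mu_u<\bar\mu_u\le\mu_u+\tau/(4|V|)$. Add to (7.1) a last-stage variable $w\in\mathbb Z_+$ and the constraints
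$$\sum_t\lambda_{t,u}\le T'(\bar\mu_ux+w),\qquad u\in V.$$
Use the cost $x+2\kappa w$.

Take $x=1$, let $\lambda_t$ indicate the realized demand, and set $w=1$ only when necessary. By the law of large numbers, this policy costs $1+o(1)$ as $T\to\infty$.

Now consider a plan with $1\le x<\kappa$ and $w=0$. The probability vector $\nu=\sum_t\lambda_t/(xT')$ satisfies $\nu\le\bar\mu$, so $\|\nu-\mu\|_1\le\tau/2$. If a fraction $f<1$ of its stages is deficient, then $\nu$ is within $2f$ of $C_x$. Therefore $f\ge\tau/4$, which also holds if $f=1$. The plan is feasible with probability at most $(1-\min_u\mu_u)^{\tau T'/4}$.

For a suitable constant $\eta>0$ and large $T$, a policy with $x<\kappa$ and at most $2^{\eta T}$ plans must thus have $w\ge1$ with probability at least $1/2$. The choice $x=0$ is infeasible. Again $z_K\ge\kappa$ for $K\le2^{\eta T}$.

*Hardness.* For large $T$, both instances are bounded and have $z\le1+\varepsilon/2$. Apply Theorem 6.2 with a rational constant $0<\sigma\le\varepsilon/2$, a constant $k\ge\kappa/\sigma$, $q=n$ and $T=|\varphi|^3$. The construction takes polynomial time, and
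$$\log_2K=O(n^2\log T)\le\eta T$$
for all sufficiently long formulas. True formulas give $z\le1+\varepsilon$, and false formulas give $z\ge\kappa$. □

### 7.3 Examples.

For convex $\mathcal U$, averaging the $u_i$ shows that $\kappa(\mathcal U)=\lceil\theta(\mathcal U)\rceil$, where
$$\theta(\mathcal U)=\min\{\theta:\theta u\ge\bar b\text{ for some }u\in\mathcal U\}\le1+\rho/s$$
is the scaling bound of [5, Section 6.3]. So, for every compact convex $\mathcal U\ne\{0\}$, the rounded scaling bound is the exact threshold of the adaptive integer problem. One deterministic mixed integer program attains it, and whenever it exceeds one, any smaller ratio is PSPACE-hard.

| Uncertainty in each stage | Objective | Threshold |
|---|---|---|
| $\{b\ge0:\lVert b\rVert_p\le1\}$ | adaptive | $\lceil\ell^{1/p}\rceil$ |
| $\{b\in[0,1]^\ell:\sum_jb_j\le\Gamma\}$, $1\le\Gamma\le\ell$ | adaptive | $\lceil\ell/\Gamma\rceil$ |
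| uniform on $[0,1]$ | stochastic | $2$ |
| Bernoulli with mean $p>0$ | stochastic | $\lceil1/p\rceil$ |

## 8. Extension to general uncertainty.

The explicit network cannot simply be dropped from Theorem 5.1. A two-stage problem with exponentially many outcomes may need exponentially many plans, although solving the recourse problem with an oracle is an optimal succinct policy.

A weaker structural conclusion holds in general. Following Wang, Estes and Richard [24], call a policy *$r$-revisable* if it publishes a complete plan in Stage 1, always follows its published plan, and replaces that plan at most $r$ times in any scenario.

**Theorem 8.1.** *Consider a $T$-stage problem with $m$ designated binary variables, an arbitrary information process, and arbitrary other variables and constraints. Add the variables and equation of Section 4.4 for the designated variables. If $\varphi$ is true, every policy extends at no cost. If $\varphi$ is false, the designated variables of every feasible policy are $r$-revisable, with*
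$$r=O\big(q^2\log(T|\varphi|2^{\lceil n/q\rceil})\big).$$

*Proof.* Lemma 4.2 does not use the network. It remains to convert announcements into plans, which we do by the halving rule [11].

Given the current announcement $S$, let $\omega(u)$ count the members of $S$ that equal or extend the prefix $u$. Publish the continuation obtained by repeatedly choosing a next-stage extension of largest weight. Publish again at each announcement and whenever the actual decision differs from the published one.

Without a new announcement, such a difference at least halves the weight of the current prefix, and this weight remains at least one. Each announcement is thus followed by at most $\log_2R$ further revisions. Hence $r\le D(1+\log_2R)$. □

## 9. Conclusions.

For binary problems on finite networks, a gap between finite and full adaptability can be converted into a hardness gap without changing the uncertainty. Under (H), the search for the best guarantee on a closed family therefore becomes a question about how well polynomially many plans can do. For adaptive covering with constant ratios, the answer is a covering number of the network. For identical independent stages, it is $\kappa(\mathcal U)$ or $\kappa(\mu)$.

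We have not proved the equivalence of Section 5 for problems with continuous state variables, or that of Section 6 for ratios that grow with the input. It is also open whether a superpolynomial lower bound for PSPACE, in place of (H), suffices to obtain polynomially many plans.
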